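\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\sd}{sd}

\title{LookAhead in Monotone Games:\\ A Short Proof with a Corrected Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LookAhead (LA) stabilizes gradient descent in games by averaging, with weight
$\alpha$, after every $k$ steps. The main theorem of Sanyal, Sidahmed, Burkholz
and Chavdarova (2026) asserts convergence, with an $O(1/T)$ gap, for monotone
$L$-Lipschitz operators whenever $\alpha<1-1/k$ and the step size $\gamma$
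satisfies $\gamma L\le\Gamma_k^\star(\alpha)$, the stability threshold of
bilinear games. We show that this statement is false, even with a strict
inequality, so it has no proof at its stated strength. We then prove its
conclusions for the same operators and all the same pairs $(k,\alpha)$, changing
only the step-size condition to $\gamma L<H_k(\alpha)$ for an explicit
$H_k(\alpha)$. The proof rests on one identity and the discrete Wirtinger
inequality. No valid threshold exceeds $3H_k(\alpha)$, and
$H_k(\alpha)/\Gamma_k^\star(\alpha)\to1$ both as $k\to\infty$ and as
$\alpha\uparrow1-1/k$.
\end{abstract}

\section{Introduction}

Saddle-point problems and monotone variational inequalities are the basic models
of learning in games. \emph{Gradient Descent (GD)} can fail on them: on
$\min_x\max_y xy$ it spirals outward for every step size. \emph{LookAhead (LA)}
counters this by running $k$ steps of GD and keeping only a fraction $\alpha$ of
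the displacement.

On a bilinear game, one LA step multiplies each mode by a complex number, which
yields a stability threshold $\Gamma_k^\star(\alpha)$.
\citet[Theorem~1]{sanyal} state that the same threshold guarantees convergence
for all $C^1$ monotone Lipschitz operators. This note considers two questions:
\begin{center}
\emph{(1) Does the bilinear threshold govern all monotone games?\\
(2) Can convergence for every $k$ be proved without a reduction to modes?}
\end{center}
The answers are no and yes. The idea behind the second is to compare the
\emph{mean} and the \emph{variance} of the $k$ gradients in one cycle. LA
approaches the solution when the variance is small relative to the squared mean.
Lipschitz continuity bounds the variance of the gradients by that of the inner
points. Once their mean drift is removed, those points form a closed polygon,
and Wirtinger's inequality bounds its size by the variance of the gradients
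again.

\paragraph{Contributions.}
\begin{enumerate}
\item We give two-dimensional counterexamples to the theorem as stated
(Proposition~\ref{prop:false}).
\item We prove convergence and the $O(1/T)$ rate for every $k\ge2$ and
$\alpha\in(0,1-1/k)$, provided that
\begin{equation}\label{eq:H}\tag{Step}
\gamma L<H_k(\alpha):=\left(\frac1{2\sin(\pi/k)}
+\sqrt{\frac{k^2-1}{12\,(k-1-k\alpha)}}\right)^{-1}
\end{equation}
(Theorem~\ref{thm:main}). The argument needs no averaged Jacobian, Schur
decomposition or series estimate.
\item We show that $H_k(\alpha)$ is optimal up to a factor of at most $3$, and
asymptotically equal to $\Gamma_k^\star(\alpha)$ in two regimes
(Theorem~\ref{thm:sharp}). We do not determine the exact threshold.
\end{enumerate}

\paragraph{Related works.}
\citet{zhang} proposed LA for minimization. \citet{chavdarova} brought it to
games, and \citet{ha} analyzed it locally and on bilinear games.
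\citet[Theorem~7.1]{pethick} proved a global guarantee for $k=2$ inner GD steps
on a class that includes monotone Lipschitz operators. Their results for general
$k$ rely on nonexpansiveness properties of the base optimizer, which GD lacks in
our setting.

The closest work is \citet{sanyal}. The range $\alpha<1-1/k$ is theirs, and
Lemma~\ref{lem:energy} below rewrites an identity from their rate analysis. We
know of no other treatment of general $k$ with inner GD steps on this class.

Our main estimate adapts an idea from the study of periodic orbits.
\citet{yorke} showed that a nonconstant periodic orbit of an $L$-Lipschitz
vector field has period at least $2\pi/L$; see \citet{bfm} for discrete orbits.
Playing a Lipschitz bound against a Wirtinger inequality is a standard way to
prove such results. What we add is its use on an LA cycle, which need not close.
The discrete Wirtinger inequality is classical \citep{ftt}. The final steps, by
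Fej\'er monotonicity \citep{bc} and by telescoping and averaging
\citep{nemirovski}, are also standard.

\section{Preliminaries}

\noindent\textbf{Notation.}
Norms are Euclidean, $D\subseteq\R^d$ is closed and convex, and
$F\colon D\to\R^d$ has zero set $Z^\star$. Its Jacobian, where it exists, is
$JF$. We fix an integer $k\ge2$ and $\alpha\in(0,1-1/k)$, and set
\[
\kappa=k-1-k\alpha>0,\qquad a=\frac1{2\sin(\pi/k)},\qquad
b=\sqrt{\frac{k^2-1}{12}},\qquad\text{so that}\quad
\frac1{H_k(\alpha)}=a+\frac b{\sqrt\kappa}.
\]

\begin{definition}[Monotone Lipschitz operator]
$F$ is \emph{monotone} if $\langle F(z)-F(z'),z-z'\rangle\ge0$, and
\emph{$L$-Lipschitz} if $\|F(z)-F(z')\|\le L\|z-z'\|$, for all $z,z'\in D$.
\end{definition}

\begin{definition}[Primal--dual gap]
Let $f$ be differentiable and convex--concave on $D=D_x\times D_y$. Its
\emph{saddle operator} is $F=(\nabla_xf,-\nabla_yf)$. For $z=(x,y)$,
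$u=(x',y')$ and a nonempty bounded set $B\subseteq D$, put
\[
\varphi_u(z)=f(x,y')-f(x',y),\qquad \G_B(z)=\sup_{u\in B}\varphi_u(z).
\]
If $D$ is bounded, $\G_D$ is the full primal--dual gap.
\end{definition}

\begin{definition}[Standard deviation]
For vectors $v_0,\dots,v_{k-1}$ with mean $\bar v$, define the seminorm $\sd$ by
\begin{equation}\label{eq:var}\tag{Var}
\sd(v)^2=\frac1k\sum_{j=0}^{k-1}\|v_j-\bar v\|^2
=\frac1{k^2}\sum_{0\le j<\ell<k}\|v_j-v_\ell\|^2 .
\end{equation}
In particular, $\sd(0,1,\dots,k-1)=b$.
\end{definition}

\paragraph{Discrete Wirtinger inequality.}
If $q_0,\dots,q_k\in\R^d$ and $q_k=q_0$, then
\begin{equation}\label{eq:W}\tag{W}
\sd(q_0,\dots,q_{k-1})^2\le\frac{a^2}{k}\sum_{j=0}^{k-1}\|q_{j+1}-q_j\|^2 .
\end{equation}
Indeed, the cyclic shift $P$ on $\C^k$ is unitary, and on mean-zero vectors its
eigenvalues are $e^{2\pi i\ell/k}$ with $1\le\ell<k$. Hence
$\|(P-I)v\|\ge2\sin(\pi/k)\|v\|$ for such vectors. Apply this to each coordinate
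of $q-\bar q$ and sum the squares.

\paragraph{Optimization method.}
One cycle of LA with GD step size $\gamma>0$ is
\begin{equation}\label{eq:LA}\tag{LA}
w_{t,0}=z_t,\qquad w_{t,j+1}=w_{t,j}-\gamma F(w_{t,j})\quad(0\le j<k),\qquad
z_{t+1}=(1-\alpha)z_t+\alpha w_{t,k}.
\end{equation}
There is no projection, so the method presupposes that $F$ is evaluated only at
points of $D$. This is automatic for $D=\R^d$. The outer and inner averages are
\[
\bar z_T=\frac1T\sum_{t=0}^{T-1}z_t,\qquad
\bar w_T=\frac1{kT}\sum_{t=0}^{T-1}\sum_{j=0}^{k-1}w_{t,j}.
\]

\paragraph{Modal threshold.}
Let $\mu(c)=1-\alpha+\alpha(1-ic)^k$ and
\[
\Gamma_k^\star(\alpha)=\sup\{\Gamma\ge0:\ |\mu(c)|\le1\text{ for all }c\in[0,\Gamma]\}.
\]
We abbreviate $\Gamma^\star=\Gamma_k^\star(\alpha)$ and $H=H_k(\alpha)$. The
statement under study is the following.

\begin{claim}[Theorem 1 of \citealp{sanyal}]
Let $F$ be $C^1$, monotone and $L$-Lipschitz, with $Z^\star\ne\varnothing$. If
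$\gamma L\le\Gamma^\star$, then $z_t$ converges to a point of $Z^\star$, and the
primal--dual gap of $\bar z_T$ is $O(1/T)$.
\end{claim}

That paper also makes the standing assumption, at the end of its Section~2, that
$JF$ is normal and has full rank. Our counterexamples satisfy it. Our proof never
uses normality, and uses full rank only in Theorem~\ref{thm:main}(iv).

\section{Limits of the Modal Threshold: Quadratic Game Case Study}

Identify $(x,y)\in\R^2$ with $z=x+iy$. For $\lambda=r+is\neq0$ with $r\ge0$, the
map $F_\lambda(z)=\lambda z$ is the saddle operator of
$\frac r2x^2-sxy-\frac r2y^2$. It is monotone and Lipschitz with $L=|\lambda|$,
its Jacobian is normal and invertible, and $Z^\star=\{0\}$. With $\gamma=1$,
\eqref{eq:LA} becomes
\begin{equation}\label{eq:mult}
z_{t+1}=\bigl(1-\alpha+\alpha(1-\lambda)^k\bigr)z_t .
\end{equation}

\begin{proposition}[The Claim is false]\label{prop:false}
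Run LA on $F_\lambda$ with $\gamma=1$ and $z_0\ne0$.
\begin{enumerate}
\item[(i)] For every $(k,\alpha)$, the choice $\lambda=i\Gamma^\star$ gives
$\gamma L=\Gamma^\star$ and $\|z_t\|=\|z_0\|$ for all $t$.
\item[(ii)] For $(k,\alpha)=(2,\frac1{10})$ we have $\Gamma^\star=4$. Yet
$\lambda=2$ gives $z_t=z_0$, and $\lambda=3$ gives $z_t=(13/10)^tz_0$. In both
cases $\G_B(\bar z_T)$ stays bounded away from $0$ whenever $0\in B$.
\item[(iii)] For every $(k,\alpha)$, the choice $\lambda=1-e^{2\pi i/k}$ gives
$\gamma L=2\sin(\pi/k)$ and $z_t=z_0$ for all $t$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We have $|\mu(c)|^2=1-\alpha k\kappa c^2+O(c^4)$ near $0$, and
$|\mu(c)|\to\infty$ as $c\to\infty$. Thus $0<\Gamma^\star<\infty$, and
$|\mu(\Gamma^\star)|=1$ by continuity.

(ii) Here $|\mu(c)|^2-1=c^2(c^2-16)/100$, so $\Gamma^\star=4$. The multipliers in
\eqref{eq:mult} are $1$ and $13/10$. Therefore
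$\G_B(\bar z_T)\ge\varphi_0(\bar z_T)=\frac\lambda2\|\bar z_T\|^2\ge\|z_0\|^2$.

(iii) Here $(1-\lambda)^k=1$.
\end{proof}

\noindent\emph{Interpretation.}
By (i), the Claim fails for every $(k,\alpha)$. By (ii), excluding the endpoint
does not rescue either conclusion. Nor does a bounded domain, since for
$\lambda=2$ the method visits only $\pm z_0$. Part (ii) also refutes Lemma~1 of
\citet{sanyal}: the worst mode need not be a pure rotation. The step-size
condition therefore has to change.

\section{Mean--Variance Analysis: LA for Monotone Games}

In this section we fix one cycle and write
\[
w_j=w_{t,j},\qquad g_j=\gamma F(w_j),\qquad m=\frac1k\sum_jg_j,\qquad
\sigma=\sd(g).
\]
Sums and standard deviations run over $0\le j<k$. Thus $w_k=w_0-km$ and
$\sum_j\|g_j\|^2=k(\|m\|^2+\sigma^2)$. The next two lemmas hold for any operator
and any step size.

\begin{lemma}\label{lem:energy}
For every $u\in\R^d$,
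\[
\|z_{t+1}-u\|^2=\|z_t-u\|^2-2\alpha\sum_j\langle g_j,w_j-u\rangle
-\alpha k\bigl(\kappa\|m\|^2-\sigma^2\bigr).
\]
\end{lemma}

\begin{proof}
Expanding the averaging step and the $k$ inner steps gives
\begin{align*}
\|z_{t+1}-u\|^2&=(1-\alpha)\|z_t-u\|^2+\alpha\|w_k-u\|^2-\alpha(1-\alpha)k^2\|m\|^2,\\
\|w_k-u\|^2&=\|z_t-u\|^2-2\sum_j\langle g_j,w_j-u\rangle+k(\|m\|^2+\sigma^2).
\end{align*}
Substitute the second line into the first and use $\kappa=(1-\alpha)k-1$.
\end{proof}

\begin{lemma}\label{lem:spread}
$\bigl|\sd(w)-b\|m\|\bigr|\le a\sigma$.
\end{lemma}

\begin{proof}
The points $q_j=w_j+jm$ satisfy $q_k=q_0$ and $q_{j+1}-q_j=m-g_j$. So
\eqref{eq:W} gives $\sd(q)\le a\sigma$. The sequence $(jm)_j$ has standard
deviation $b\|m\|$. Apply the triangle inequality to $w_j=q_j-jm$.
\end{proof}

\noindent\emph{Interpretation.}
Lemma~\ref{lem:energy} asks for the upper bound $\sigma^2\le\kappa\|m\|^2$. At
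this point \citet{sanyal} invoke Cauchy--Schwarz, which gives only
$\sigma^2\ge0$. Lemma~\ref{lem:spread}, together with Lipschitz continuity,
supplies the missing direction.

\subsection{LA convergence}

\begin{theorem}\label{thm:main}
Let $F$ be monotone and $L$-Lipschitz with $Z^\star\ne\varnothing$. Let $k\ge2$,
$\alpha\in(0,1-1/k)$ and $\gamma>0$ with $\gamma L<H_k(\alpha)$.
\begin{enumerate}
\item[(i)] The iterates $z_t$ of \eqref{eq:LA} converge to some
$z^\star\in Z^\star$.
\end{enumerate}
If $F$ is a saddle operator and $B\subseteq D$ is nonempty and bounded, then for
all $T\ge1$:
\begin{enumerate}
\item[(ii)] $\displaystyle\G_B(\bar w_T)\le
\frac{\sup_{u\in B}\|z_0-u\|^2}{2\alpha\gamma kT}$.
\item[(iii)] $\displaystyle\varphi_p(\bar z_T)\le
\frac{\|z_0-p\|^2}{2\alpha\gamma T}$ for every $p\in Z^\star$.
\item[(iv)] If $JF(z^\star)$ exists and has full rank, then $z_t$ converges
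linearly and $\G_B(\bar z_T)\le C/T$ for a constant $C$ independent of $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $h=\gamma L$. Since $\|g_j-g_\ell\|\le h\|w_j-w_\ell\|$, formula
\eqref{eq:var} and Lemma~\ref{lem:spread} give
\[
\sigma\le h\sd(w)\le ha\,\sigma+hb\|m\|.
\]
The hypothesis reads $ha+hb/\sqrt\kappa<1$. Hence
\[
\sigma\le\theta\|m\|,\qquad\text{where }\ \theta:=\frac{hb}{1-ha}<\sqrt\kappa .
\]
It follows that $\kappa\|m\|^2-\sigma^2\ge(\kappa-\theta^2)\|m\|^2$ and
$\gamma^2\|F(z_t)\|^2\le\sum_j\|g_j\|^2\le k(1+\theta^2)\|m\|^2$. With
$\varepsilon=\alpha\gamma^2(\kappa-\theta^2)/(1+\theta^2)>0$,
Lemma~\ref{lem:energy} yields, for all $t$ and $u$,
\begin{equation}\label{eq:desc}\tag{Desc}
2\alpha\gamma\sum_j\langle F(w_{t,j}),w_{t,j}-u\rangle+\varepsilon\|F(z_t)\|^2
\le\|z_t-u\|^2-\|z_{t+1}-u\|^2 .
\end{equation}

For $u\in Z^\star$, every inner product here is nonnegative by monotonicity. So
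$\|z_t-u\|$ is nonincreasing and $F(z_t)\to0$. The bounded sequence $(z_t)$ has a
cluster point $z^\star\in D$, and $F(z^\star)=0$ by continuity. Then
$\|z_t-z^\star\|$ is nonincreasing and tends to $0$ along a subsequence. This
proves (i).

Parts (ii) and (iii) come from summing \eqref{eq:desc} over $t$. For (iv), full
rank turns \eqref{eq:desc} into geometric decay near $z^\star$.
Appendix~\ref{app:rates} gives these steps in full.
\end{proof}

\noindent\emph{Interpretation.}
Parts (i) and (iv) are the Claim, under its authors' standing assumption, with
\eqref{eq:H} as the step-size condition. Part (iii) is the explicit inequality
that ends their rate argument, with the same constant. Part (ii) bounds the gap
explicitly without any assumption on $JF$. Their variant MoLA runs LA with
parameters chosen once, so the theorem covers it whenever that choice satisfies
\eqref{eq:H}.

\subsection{Sharpness of the step size}

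Let $\Gamma^\sharp=\Gamma_k^\sharp(\alpha)$ be the true threshold. It is the
supremum of those $h$ for which $\gamma L\le h$ forces LA to converge to a zero,
from every starting point, for every $C^1$ monotone $L$-Lipschitz
$F\colon\R^d\to\R^d$ that has a zero, in every dimension. The next result holds
whether or not $JF$ is also required to be normal and of full rank.

\begin{theorem}\label{thm:sharp}
For all $k\ge2$ and $\alpha\in(0,1-1/k)$,
\[
H\ \le\ \Gamma^\sharp\ \le\ \min\{\Gamma^\star,\,2\sin(\pi/k)\}\ \le\ 3H .
\]
Moreover, $H/\Gamma^\star\to1$ as $\alpha\uparrow1-1/k$ with $k$ fixed, and as
$k\to\infty$ with $\alpha$ fixed.
\end{theorem}

\begin{proof}[Proof sketch]
Theorem~\ref{thm:main} and Proposition~\ref{prop:false} give the first two
inequalities. To compare $H$ with $\Gamma^\star$, apply the two lemmas to the
critical bilinear game. The complete proof is in Appendix~\ref{app:sharp}.
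\end{proof}

\noindent\emph{Interpretation.}
Fix $\alpha$ and $\eta\in(0,1)$. For all large $k$, the Claim becomes true with
$(1-\eta)\Gamma^\star$ in place of $\Gamma^\star$. At the values $k=40$,
$\alpha=\frac12$ used in the experiments of \citet{sanyal}, numerically
$H\approx0.111$ and $\Gamma^\star\approx0.128$.

\section{Discussion}

Stability on bilinear games does not imply convergence of LA on monotone games.
A direct bound on the variance of the inner gradients does, and it covers every
horizon $k$ and the whole range $\alpha<1-1/k$. Each term of $1/H$ reflects an
obstruction. The term $a$ accounts for GD orbits that close after $k$ steps,
on which averaging has no effect. The term $b/\sqrt\kappa$ accounts for the loss
of damping as $\alpha$ approaches $1-1/k$.

Two questions are left open. One is the exact value of $\Gamma^\sharp$ within the
bounds of Theorem~\ref{thm:sharp}. The other is whether full rank can be dropped
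from the gap bound for the outer average in Theorem~\ref{thm:main}(iv).

\appendix
\section{Deferred Proofs}

\subsection{Proof of the $O(1/T)$ rates in Theorem~\ref{thm:main}}
\label{app:rates}

For $z=(x,y)$ and $u=(x',y')$ in $D$, the function $\varphi_u$ is convex.
Convexity in $x$ and concavity in $y$ also give
\begin{equation}\label{eq:cc}
\varphi_u(z)=\bigl[f(x,y)-f(x',y)\bigr]+\bigl[f(x,y')-f(x,y)\bigr]
\le\langle F(z),z-u\rangle .
\end{equation}

\begin{proof}[Proof of (ii)]
Jensen's inequality, \eqref{eq:cc} and the sum of \eqref{eq:desc} over $t<T$ give
\[
\varphi_u(\bar w_T)\le\frac1{kT}\sum_{t<T}\sum_j\langle F(w_{t,j}),w_{t,j}-u\rangle
\le\frac{\|z_0-u\|^2}{2\alpha\gamma kT}.
\]
Take the supremum over $u\in B$.
\end{proof}

\begin{proof}[Proof of (iii)]
For $u=p\in Z^\star$, all inner products in \eqref{eq:desc} are nonnegative, so
we may keep only the one with $j=0$. Then, as above,
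\[
\varphi_p(\bar z_T)\le\frac1T\sum_{t<T}\langle F(z_t),z_t-p\rangle
\le\frac{\|z_0-p\|^2}{2\alpha\gamma T}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (iv)]
Since $z_t\to z^\star$, $F(z^\star)=0$ and $JF(z^\star)$ is invertible, there is
$c\in(0,\varepsilon^{-1/2})$ with $\|F(z_t)\|\ge c\|z_t-z^\star\|$ for all large
$t$. For these $t$, \eqref{eq:desc} with $u=z^\star$ gives
\[
\|z_{t+1}-z^\star\|^2\le(1-\varepsilon c^2)\|z_t-z^\star\|^2 .
\]
Hence $S:=\sum_{t\ge0}\|z_t-z^\star\|$ is finite. So is
$R:=\sup_{t\ge0,\,u\in B}\|z_t-u\|$. For every $u\in B$, Jensen's inequality,
\eqref{eq:cc} and $\|F(z_t)\|\le L\|z_t-z^\star\|$ yield
\[
\varphi_u(\bar z_T)\le\frac1T\sum_{t<T}\|F(z_t)\|\,\|z_t-u\|\le\frac{LSR}{T}.
\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}
Theorem~\ref{thm:main}(i) gives $H\le\Gamma^\sharp$. Parts (i) and (iii) of
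Proposition~\ref{prop:false} give $\Gamma^\sharp\le\min\{\Gamma^\star,1/a\}$.

Consider the first cycle in Proposition~\ref{prop:false}(i). There
$g_j=i\Gamma^\star w_j$ is orthogonal to $w_j$, and $\|z_1\|=\|z_0\|$.
Lemma~\ref{lem:energy} with $u=0$ therefore gives $\|m\|=\sigma/\sqrt\kappa$.
Also $\sd(w)=\sigma/\Gamma^\star$, and $\sigma>0$ because $w_1\ne w_0$. Dividing
the inequality of Lemma~\ref{lem:spread} by $\sigma$, we obtain
$|1/\Gamma^\star-b/\sqrt\kappa|\le a$. Equivalently,
\begin{equation}\label{eq:compare}
\frac1{\Gamma^\star}\le\frac1H\le\frac1{\Gamma^\star}+2a .
\end{equation}
Thus $1/H\le3\max\{1/\Gamma^\star,a\}$, which is the third inequality.

If $k$ is fixed and $\alpha\uparrow1-1/k$, then $\kappa\to0$ and so $H\to0$. By
\eqref{eq:compare}, $1-2aH\le H/\Gamma^\star\le1$, which gives the first limit.

If $\alpha$ is fixed and $k\to\infty$, then $a\sim k/(2\pi)$ and
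$b/\sqrt\kappa=O(\sqrt k)$, so $H\sim2\pi/k$. For $k\ge5$ and $c=\tan(2\pi/k)$
we have $(1-ic)^k=(1+c^2)^{k/2}>1$, and hence $\mu(c)>1$. Therefore
$H\le\Gamma^\star\le\tan(2\pi/k)\sim2\pi/k$, which gives the second limit.
\end{proof}

\end{document}
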